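# Algorithmic Consistency of Empirical Characteristic Functions via Lattice Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kac independence measure (KacIM) is estimated by letting an algorithm maximize a difference of empirical characteristic functions. By a theorem of Csörgő and Totik, uniform convergence justifies this for frequencies up to $T$ only when $\log T=o(n)$, where $n$ is the sample size. We find the corresponding limit for efficient algorithms. Assume that polynomial-size quantum circuits cannot approximate the shortest independent vectors problem in dimension $\lambda$ within $2^{\lambda^\theta}$, for any $\theta<1$. Then, for every absolutely continuous law, the empirical characteristic function is consistent at any frequency chosen from the data in polynomial time, provided $\log T\le n^{2-\delta}$. The exponent $2$ is sharp, since lattice reduction finds a spurious peak with $\log T=O(n^2)$. Without any assumption, we prove that the critical exponent for quantum circuits is exactly one plus the best exponent of worst-case lattice approximation. Under a subexponential form of the assumption, and for laws close to histograms, we also determine the trade-off between dimension, frequency range and running time.

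## 1 Introduction

Many dependence measures are suprema over a family of test functions. KacIM, introduced by Daniušis et al. (2022), is the largest gap between the joint characteristic function and the product of the marginal ones. Its authors estimate it by maximizing the empirical gap, and list the properties and computation of this estimator among the open issues.

The exact empirical maximum and the value returned by an optimizer are different objects. For data with a joint density, the exact maximum over a large enough frequency range tends to $1$, even under independence. An optimizer reports this false value only if it can find the frequency that produces it. We therefore ask on how large a range the empirical characteristic function is consistent *at every frequency that can be found efficiently*.

For a fixed absolutely continuous law and frequencies up to $T=2^{n^a}$, the answer is as follows. The middle row is the main result. Its last entry uses the lattice hypothesis stated in the abstract.

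| Range | Do spurious peaks exist? | Can one be found in polynomial time? |
|---|---|---|
| $a<1$ | no | no |
| $1<a<2$ | yes | no |
| $a>2$ | yes | yes |

For quantum circuits the hypothesis is also necessary: we prove that the boundary lies at $a=1+\theta_*$, where $\theta_*$ is the optimal exponent of efficient lattice approximation. Thus the consistency question is equivalent to a worst-case question about lattices.

Section 2 reviews the required results on characteristic functions and lattices. Section 3 defines the estimators, proves the consistency theorem, gives the matching algorithms, and derives the consequences for KacIM. Section 4 discusses limitations.

## 2 Previous work

Characteristic functions underlie the independence test of Feuerverger (1993) and the distance covariance of Székely et al. (2007). Both average over frequencies. KacIM selects a frequency, which makes overfitting possible.

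### 2.1 Characteristic-function-based methods

Write $\chi(x)=\exp(2\pi ix)$. Logarithms are to base $2$, and $C$ denotes absolute constants. For i.i.d. copies $Z_1,\dots,Z_n$ of $Z\in\mathbb R^d$, the characteristic function (CF) and the empirical characteristic function (ECF) are
$$\phi(t)=\mathbb E\,\chi(\langle t,Z\rangle),\qquad \phi_n(t)=\frac1n\sum_{j=1}^n\chi(\langle t,Z_j\rangle).$$
For $Z=(X,Y)$, KacIM is
$$\kappa(X,Y)=\sup_{\alpha,\beta}|\Delta(\alpha,\beta)|,\qquad \Delta(\alpha,\beta)=\phi(\alpha,\beta)-\phi(\alpha,0)\phi(0,\beta).$$
The factor $2\pi$ does not affect $\kappa$. Replacing $\phi$ by $\phi_n$ defines $\Delta_n$, and $|\Delta_n|\le1$ by the Cauchy–Schwarz inequality.

Csörgő and Totik (1983) proved that $\sup_{|t|_\infty\le T_n}|\phi_n(t)-\phi(t)|\to0$ almost surely whenever $\log T_n=o(n)$. They also showed that this condition is necessary if $\phi$ vanishes at infinity. Daniušis et al. derive the consistency of their truncated estimator from this theorem.

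### 2.2 Lattice-based methods

The *shortest independent vectors problem* (SIVP) with factor $\gamma$ takes a rational basis of a lattice in $\mathbb R^\lambda$. It asks for $\lambda$ linearly independent lattice vectors whose largest length is at most $\gamma$ times the minimum possible. Circuits solve it in dimension $\lambda$ if they succeed with probability at least $2/3$ on every such basis. Circuit families are non-uniform throughout.

**Hypothesis LH($c$), for $0\le c<1$.** For no $\theta\in(0,1-c)$ do quantum circuits of size $2^{O(\lambda^c)}\cdot\mathrm{poly}(\text{input length})$ solve SIVP with factor $2^{\lambda^\theta}$ in infinitely many dimensions $\lambda$.

LH($0$) concerns polynomial size. These hypotheses say that the known trade-off between time and approximation cannot be improved by a power of $\lambda$ in the exponent.

We use them through *learning with errors* (LWE). Let $q=2^\ell$, let $A$ be uniform in $\mathbb Z_q^{M\times\lambda}$, and put
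$$y_j=As_j+e_j \bmod q,\qquad j=1,\dots,J.\tag{1}$$
The entries of $s_j\in\mathbb Z^\lambda$ and $e_j\in\mathbb Z^M$ are independent $N(0,\lambda^2)$ variables rounded to the nearest integer. A *$(\lambda,\ell)$-distinguisher with advantage $p$* is a circuit whose acceptance probabilities on (1) and on independent uniform $y_j\in\mathbb Z_q^M$ differ by at least $p$.

**Theorem A** (Regev, 2009; Peikert et al., 2017; Applebaum et al., 2009). *Let $3\lambda\le2^\ell\le2^\lambda$ and $M,J,1/p\le\lambda^{O(1)}$. A $(\lambda,\ell)$-distinguisher of size $S$ and advantage $p$ yields quantum circuits of size $S\cdot\mathrm{poly}(\text{input length})$ that solve SIVP in dimension $\lambda$ with factor $\lambda^{O(1)}2^\ell$.*

The first two papers treat one uniform secret, and the third passes to a short secret. The usual hybrid argument gives $J$ secrets and loses a factor $J$ in advantage.

**Theorem B** (Lenstra et al., 1982; Schnorr, 1987; Micciancio and Voulgaris, 2010; Micciancio and Walter, 2016). *For $2\le B\le m$, a deterministic algorithm finds in any rational lattice $\Lambda$ of rank $m$ a nonzero vector of length at most $B^{Cm/B}(\det\Lambda)^{1/m}$, in time $2^{O(B)}\cdot\mathrm{poly}(\text{input length})$.*

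**Motivation and connection to the previous work.** Beyond the Csörgő–Totik range, uniform convergence fails for the true sample. We replace the digits of the sample by LWE vectors. For the resulting sample, uniform convergence holds on a much larger range. An algorithm that overfits would therefore tell the two samples apart. Section 3.5 describes the origins of the ingredients.

## 3 Proposed approach

### 3.1 Estimation

**Selectors.** A *selector* of size $S$ and range $T\ge2$ is a randomized or quantum circuit with at most $S$ gates. It may read the binary digits of weights $2^{-S},\dots,2^S$ of every sample coordinate, in two's complement. It returns a frequency $\hat t\in2^{-S}\mathbb Z^d\cap[-T,T]^d$. Its *error* is
$$\mathcal E_n=|\phi_n(\hat t)-\phi(\hat t)|.$$
The same sample is used to choose $\hat t$ and to evaluate $\phi_n$. Any polynomial-time optimizer with output in $[-T,T]^d$ is a polynomial-size selector, whatever its initialization and update rule.

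**Smooth laws.** A *$k$-histogram* is a law on $[-2^k,2^k]^d$ of a vector $2^{-k}(V+U)$, where $V\in\mathbb Z^d$ is random and $U$ is independent of $V$ and uniform on $[0,1)^d$. A law is *$(k,\eta)$-smooth* if it is within total variation distance $\eta$ of a $k$-histogram.

Dyadic averages of a density converge in $L^1$. Hence every fixed absolutely continuous law is $(\lceil\log n\rceil,\eta_n)$-smooth with $\eta_n\to0$.

Growing dimension is also allowed. Averaging a density $f$ over cubes of side $2^{-k}$ changes it by at most $2^{-k}\sum_i\|\partial_if\|_1$ in $L^1$. So the law is $(O(\log n),1/n)$-smooth if $\sum_i\|\partial_if\|_1$ and $\mathbb E|Z|$ are polynomial in $n$. This includes $N(0,I_d)$ for $d\le n$.

### 3.2 Estimator consistency

We begin with an unconditional reduction.

**Theorem 1.** *Let $P$ be a $(k,\eta)$-smooth law on $\mathbb R^d$, let $1\le\lambda,\ell\le n$ be integers, and put*
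$$r=\lambda+d+\frac{d\log T}{\ell}.$$
*Suppose that a selector of size $S$ and range $T$ satisfies*
$$\Pr\left[\mathcal E_n>2\eta+C\sqrt{\frac{r(k+\log n)}n}\,\right]\ge p\ge8\exp(-r).$$
*Then there is a $(\lambda,\ell)$-distinguisher with $M,J\le2n$, advantage $p/4$ and size $(Sn/p)^{O(1)}$. It is classical if the selector is.*

*Proof.* Put $K=k+\log n$ and $u=C_1\sqrt{rK/n}$, where $C_1$ is a large absolute constant, and take $C=9C_1$. Since $\mathcal E_n\le2$, the hypothesis forces $u<1$. Thus $n$ is large, $rK\le n$ and $\log T\le n^2$. Also $u\ge1/n$.

**Step 1: a ghost sample.** Define a test on $2n$ points. It runs the selector on the first $n$ points and approximates
$$G=|\phi_n(\hat t)-\phi_n'(\hat t)|,$$
where $\phi_n'$ is the ECF of the last $n$ points. It accepts if $G>2\eta+8u$ and rejects if $G\le2\eta+7u$. Either answer is allowed in between. The test needs only $(Sn)^{O(1)}$ digits and gates.

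Under $P^{\otimes2n}$, the last $n$ points are independent of $\hat t$. By Hoeffding's inequality, $|\phi_n'(\hat t)-\phi(\hat t)|>u$ with probability at most $4\exp(-nu^2/4)\le\exp(-r)$. So the test accepts with probability at least $p-\exp(-r)$.

**Step 2: imitating $P$.** Let $H$ be a $k$-histogram within distance $\eta$ of $P$, and let $g$ be the density of $P\wedge H$ with respect to $H$. Then $0\le g\le1$ and $\mathbb E_Hg\ge1-\eta$. Moreover, $P=gH+(1-\mathbb E_Hg)R$ for some probability measure $R$.

For a function $h$ with values in $[0,1]$, put
$$P_h=hH+(1-\mathbb E_Hh)R.$$
To sample $P_h$, draw $z$ from $H$, keep it with probability $h(z)$, and otherwise replace it by a draw from $R$. We have $P_g=P$, but $g$ need not be computable. We replace it using the boosting argument of Trevisan et al. (2009).

Let $\mathcal F$ consist of the constant $1$ and all functions obtained from the acceptance probability of the test by fixing all but one of its $2n$ points. Choose a power of two $\delta\in(p/(64n),\,p/(32n)]$, and start with $h=0$. While some $f\in\mathcal F$ has $|\mathbb E_Hf(g-h)|>\delta$, add $\pm\delta f$ to $h$, with the sign of this expectation, and clip the result to $[0,1]$.

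Each step decreases $\mathbb E_H(g-h)^2$ by at least $2\delta^2-\delta^2$. The process therefore stops within $\delta^{-2}$ steps.

Each value $f(z)$ can be estimated with mean absolute error at most $\delta^2$ by $\delta^{-4}$ runs of the test. Clipping is $1$-Lipschitz. Hence a circuit of size $(Sn/p)^{O(1)}$ can toss a coin of bias $\tilde h(z)$, where $|\tilde h-h|\le\delta$ everywhere. For all $f\in\mathcal F$ we get
$$|\mathbb E_Hf(g-\tilde h)|\le2\delta,\qquad |\mathbb E_Pf-\mathbb E_{P_{\tilde h}}f|\le4\delta.$$

Switching the $2n$ points from $P$ to $P_{\tilde h}$, one at a time, changes the acceptance probability by at most $8n\delta\le p/4$. In sampling $P_{\tilde h}$, each point is replaced with probability at most $\eta+2\delta\le\eta+u$.

**Step 3: the distinguisher.** Let $q=2^\ell$, $m=\lceil2\log T/\ell\rceil$ and $M=dm$. Note that $d+\lambda+M\le2r$.

The input consists of $y_1,\dots,y_{2n}\in\{0,\dots,q-1\}^M$. Index their coordinates by pairs $(i,a)$ with $1\le i\le d$ and $0\le a<m$. Use them as base-$q$ digits:
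$$U_{j,i}=\sum_{a=0}^{m-1}y_{j,i,a}\,q^{-a-1}+q^{-m}U'_{j,i},\qquad Z_j=2^{-k}(V_j+U_j).$$
Here the $U'_{j,i}$ are independent and uniform on $[0,1)$, and the $V_j$ are independent copies of the integer vector defining $H$.

Keep $Z_j$ with probability $\tilde h(Z_j)$, and otherwise replace it by an independent draw from $R$. Let $\xi_j$ indicate that $Z_j$ is kept. The distinguisher accepts if at most $2n(\eta+2u)$ points were replaced and the test accepts the resulting points.

For uniform input, the $Z_j$ are i.i.d. with law $H$. Steps 1 and 2, together with Hoeffding's inequality for the number of replacements, give
$$\Pr[\text{accept}\mid\text{uniform input}]\ge\tfrac34p-2\exp(-r).\tag{2}$$

**Step 4: on LWE input, large frequencies act as bounded ones.** Suppose the input has the form (1). There are numbers $\rho_{j,i,a}\in[0,1)$ such that
$$q^aU_{j,i}\equiv\frac{y_{j,i,a}+\rho_{j,i,a}}q\pmod1.$$

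Take any $t\in[-T,T]^d$. Write $t=2^k(N+\tau)$ with $N\in\mathbb Z^d$ and $|\tau|_\infty\le1/2$. Since $|N_i|<T^2\le q^m$, we can write $N_i=\sum_{a<m}\nu_{i,a}q^a$ with integers $|\nu_{i,a}|<q$. Modulo $1$,
$$
\begin{aligned}
\langle t,Z_j\rangle&\equiv\langle\tau,2^kZ_j\rangle+\langle N,U_j\rangle\\
&\equiv\langle\tau,2^kZ_j\rangle+\langle\nu/q,\,y_j+\rho_j\rangle\\
&\equiv\langle\tau,2^kZ_j\rangle+\langle A^{\mathsf T}\nu/q,\,s_j\rangle+\langle\nu/q,\,e_j+\rho_j\rangle.
\end{aligned}
$$
As $s_j$ is an integer vector, we may replace $A^{\mathsf T}\nu/q$ by its coordinatewise fractional part $w$. Therefore
$$\chi(\langle t,Z_j\rangle)=\chi(\langle\omega,F_j\rangle),\tag{3}$$
where
$$\omega=(\tau,\,w,\,\nu/q)\in[-1,1]^{d+\lambda+M},\qquad F_j=(2^kZ_j,\,s_j,\,e_j+\rho_j).$$
The vector $\omega$ does not depend on $j$, and $F_j$ does not depend on $t$.

**Step 5: uniform convergence on LWE input.** If the distinguisher accepts, then $G>2\eta+7u$, and the replaced points contribute at most $2\eta+4u$ to $G$. By (3), some $\omega\in[-1,1]^{d+\lambda+M}$ then satisfies $|D(\omega)|>3u$, where
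$$D(\omega)=\frac1n\sum_{j=1}^n\Big(\xi_j\,\chi(\langle\omega,F_j\rangle)-\xi_{n+j}\,\chi(\langle\omega,F_{n+j}\rangle)\Big).$$

All entries of the $s_j$ and $e_j$ are at most $n^2$ in absolute value, except with probability at most $8n^2\exp(-n^2/8)\le\exp(-r)$. On this event, $|F_j|_\infty\le3\cdot4^K$ for all $j$.

Take a fixed grid in the cube with mesh $(120\,nr\,4^K)^{-1}$. It has $\exp(O(rK))$ points. Moving $\omega$ to the nearest grid point changes each phase by at most $1/(20n)$, and so changes $D$ by at most $1/n\le u$. Thus some grid point has $|D|>2u$.

Given $A$, the pairs $(\xi_j,F_j)$ are i.i.d. For fixed $\omega$, the summands of $D$ are therefore independent, centered and bounded by $2$. Hoeffding's inequality gives
$$\Pr[|D(\omega)|>2u]\le4\exp(-nu^2/4).$$
For large $C_1$, the sum of these probabilities over the grid is at most $\exp(-r)$. Hence
$$\Pr[\text{accept}\mid\text{LWE input}]\le2\exp(-r).\tag{4}$$

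By (2) and (4), the advantage is at least $\frac34p-4\exp(-r)\ge p/4$.

The $V_j$ and the draws from $R$ are independent of the input. By averaging, we can fix them without decreasing the advantage and build their relevant digits into the circuit. Only polynomially many digits of the $U'_{j,i}$ are used. This gives the stated size. ∎

We now choose $\lambda$ and $\ell$. Under LH($0$), $\ell$ can be almost as large as $\lambda$. Balancing the terms of $r$ then replaces the statistical complexity $d\log T$ by roughly $d+\sqrt{d\log T}$.

**Theorem 2.** *Fix $0\le c\le b<1$. If $c=0$, assume LH($0$). If $c>0$, assume LH($c'$) for all $c'\in(c,1)$. Let the sampling law be $(O(\log n),\eta_n)$-smooth, and suppose*
$$d\le n^b,\qquad d\log T\le n^{2b-c}.$$
*Then for every family of selectors of range $T$ and size $2^{n^c}n^{O(1)}$, every $\sigma>0$ and all large $n$,*
$$\Pr\left[\mathcal E_n>2\eta_n+n^{(b-1)/2+\sigma}\right]\le n^{-2}.$$
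*In particular, under LH($0$), $\mathcal E_n\to0$ almost surely for every fixed absolutely continuous law and every polynomial-size family of selectors with $\log T\le n^{2-\delta}$, where $\delta>0$ is fixed.*

*Proof.* We may assume $b+\sigma<1$. Put
$$\lambda=\lceil n^{b+\sigma}\rceil,\qquad c'=\frac c{b+\sigma},\qquad\theta=(1-c')(1-\sigma),\qquad\ell=\lfloor\lambda^\theta/2\rfloor.$$
Then $\lambda^\theta\ge n^{(b+\sigma-c)(1-\sigma)}\ge n^{b-c}$, so $r=O(n^{b+\sigma})$. For large $n$, the threshold in Theorem 1 is at most $2\eta_n+n^{(b-1)/2+\sigma}$.

Suppose the claim fails for infinitely many $n$. Apply Theorem 1 with $p=n^{-2}$, followed by Theorem A. We obtain quantum circuits of size $2^{O(\lambda^{c'})}\cdot\mathrm{poly}(\text{input length})$ that solve SIVP in infinitely many dimensions, with factor $\lambda^{O(1)}2^\ell\le2^{\lambda^\theta}$. Since $0<\theta<1-c'$, this contradicts LH($c'$).

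The last assertion follows by taking $c=0$, $b$ close to $1$ and $\sigma<(1-b)/2$, and applying the Borel–Cantelli lemma. ∎

### 3.3 Estimator computation

The matching selector is the classical lattice algorithm for simultaneous Diophantine approximation (Lenstra et al., 1982).

> **Algorithm 1: finding a spurious peak.**
>
> **Require:** a sample in $\mathbb R^d$ with $d\le n$, a scale $k$, and a block size $2\le B\le n$.
>
> 1. Put $\gamma=B^{C(n+d)/B}$, as in Theorem B. Let $Q$ be the least power of two with $Q\ge(\gamma n)^{(n+d)/d}$.
> 2. Let $W$ be the $n\times d$ matrix whose rows are the fractional parts of the $2^kZ_j$, truncated to accuracy $1/(Qd)$.
> 3. Apply Theorem B to $\Lambda=\{(N/Q,\ WN-v):N\in\mathbb Z^d,\ v\in\mathbb Z^n\}$.
> 4. Return $\hat t=2^kN$, where $N$ comes from the vector found.

**Theorem 3.** *Algorithm 1 runs in time $2^{O(B)}\mathrm{poly}(n,k)$. For every sample it returns a nonzero $\hat t\in2^k\mathbb Z^d$ with*
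$$\log|\hat t|_\infty\le k+\frac{Cn^2\log B}{Bd},\qquad|\phi_n(\hat t)-1|\le\frac{4\pi}n.$$
*If the law is $(k,\eta)$-smooth, then $\mathcal E_n\ge1-2\eta-4\pi/n$.*

*Proof.* We have $\det\Lambda=Q^{-d}$, so the vector found has length at most $\gamma Q^{-d/(n+d)}\le1/n$. A nonzero lattice vector with $N=0$ has length at least $1$. Hence $0<|N|_2\le Q/n$, which gives the bound on $\hat t$.

Allowing for truncation, every $\langle\hat t,Z_j\rangle$ is within $2/n$ of an integer. This proves the bound on $\phi_n(\hat t)$. The CF of a $k$-histogram vanishes on $2^k\mathbb Z^d\setminus\{0\}$, so $|\phi(\hat t)|\le2\eta$. ∎

Take $B=\max(2,\lfloor c_0n^c\rfloor)$ with a small constant $c_0>0$. Theorems 2 and 3 then give the full trade-off.

**Corollary 1.** *Fix $0\le c<1$ and $\delta>0$. Let $d\le n^{1-\delta}$, let the law be $(O(\log n),o(1))$-smooth, and consider selectors of size $2^{n^c}n^{O(1)}$.*

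1. *Under the lattice hypotheses of Theorem 2, if $d\log T\le n^{2-c-\delta}$, then every such family has $\mathcal E_n\to0$ in probability.*
2. *If $d\log T\ge n^{2-c+\delta}$, then some such family has $\mathcal E_n\to1$.*

In fixed dimension the critical exponent is $2-c$. As $c\to1$, it approaches the Csörgő–Totik exponent.

We next remove the hypothesis altogether. Let $\theta_*$ be the infimum of those $\theta>0$ for which polynomial-size quantum circuits solve SIVP with factor $2^{\lambda^\theta}$ in infinitely many dimensions. The algorithm of Lenstra et al. gives $\theta_*\le1$, and LH($0$) is the statement $\theta_*=1$.

**Theorem 4.** *Let $T=2^{n^a}$ with $a>0$.*

1. *If $a<1+\theta_*$, then $\mathcal E_n\to0$ almost surely for every fixed absolutely continuous law and every polynomial-size family of quantum selectors.*
2. *If $a>1+\theta_*$, then some polynomial-size family of quantum selectors has $\mathcal E_n\ge1/2$ with probability at least $1/2$, for infinitely many $n$, under the uniform law on $[0,1]$.*

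*Proof.* Part 1. If $\theta_*=0$, this is the Csörgő–Totik theorem. Otherwise choose $0<\theta<\theta_*$ and $b<1$ with $b(1+\theta)>a$. Put $\lambda=\lceil n^b\rceil$ and $\ell=\lfloor\lambda^\theta/2\rfloor$. Then $r=O(n^b)$, so the threshold in Theorem 1 tends to zero.

If it were exceeded with probability above $n^{-2}$ for infinitely many $n$, Theorems 1 and A would give $\theta_*\le\theta$. The Borel–Cantelli lemma completes the proof.

Part 2. Choose $\theta_*<\theta<a-1$. Let $n+1$ be one of the infinitely many dimensions in which SIVP is solved with factor $\gamma=2^{(n+1)^\theta}$. Put $L=\lceil\gamma n(n+1)\rceil$ and $Q=(3L)^{n+2}$.

Let $x\in[0,1]^n$ be the sample, and let $\tilde x$ be a truncation with $|\tilde x-x|_2\le1/Q$. Consider the lattice and its dual:
$$\Lambda=\{(t/Q,\ t\tilde x-v):t\in\mathbb Z,\ v\in\mathbb Z^n\},$$
$$\Lambda^*=\{(Q(j-\langle z,\tilde x\rangle),\ z):j\in\mathbb Z,\ z\in\mathbb Z^n\}.$$

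A nonzero dual vector shorter than $L$ must have $0<|z|_2<L$, with $\langle z,x\rangle$ within $2L/Q$ of an integer. For fixed $z\ne0$, the number $\langle z,x\rangle$ is uniform modulo $1$. So such a vector exists with probability at most $(2L+1)^n\cdot4L/Q\le1/L$.

Suppose none exists. The transference theorem of Banaszczyk (1993) bounds the product of the last successive minimum of a lattice and the first minimum of its dual by the dimension. Thus $\Lambda$ contains $n+1$ independent vectors of length at most $(n+1)/L$.

With probability at least $2/3$, the SIVP circuit therefore returns a nonzero vector of length at most $1/n$. Its coefficient $t$ is a nonzero integer with $|t|\le Q/n$, and every $tx_j$ is within $2/n$ of an integer. So $\phi(t)=0$ and $|\phi_n(t)-1|\le4\pi/n$.

Finally, $\log Q=O(n^{1+\theta})\le n^a$ for large $n$. The selector returns $t$ if it is in range, and $0$ otherwise. ∎

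**Example (absolute continuity cannot be dropped).** Let $Z=\sum_{a\ge1}\zeta_a2^{-p_a}$, where the $\zeta_a$ are independent fair bits and $p_a=\sum_{i\le a}\lceil2\log(i+1)\rceil$. This law has no atoms.

For a nonempty set $I\subset\{n+1,\dots,2n+1\}$, put $t=\sum_{a\in I}2^{p_a-1}$. Modulo $1$, the number $tZ$ is within $\sum_{a\in I}(a+2)^{-2}\le1/n$ of $\frac12\sum_{a\in I}\zeta_a$. Hence $\phi(t)=O(1/n)$.

Gaussian elimination over $\mathbb F_2$ finds a nonempty $I$ for which $\sum_{a\in I}\zeta_a$ is even at all $n$ sample points. Then $\phi_n(t)=1+O(1/n)$, although $\log t=O(n\log n)$.

### 3.4 Consequences for KacIM

**Corollary 2.** *Let $(X,Y)$ have a fixed joint density.*

1. *Assume LH($0$), and let $\log T\le n^{2-\delta}$. Every polynomial-size family of selectors $(\hat\alpha,\hat\beta)$ satisfies*
$$\Delta_n(\hat\alpha,\hat\beta)-\Delta(\hat\alpha,\hat\beta)\to0\quad\text{almost surely}.$$
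*In particular, the reported value tends to $0$ under independence. If the selector attains at least the maximum of $|\Delta_n|$ on the grid $n^{-1}\mathbb Z^d\cap[-n,n]^d$, then $|\Delta_n(\hat\alpha,\hat\beta)|\to\kappa(X,Y)$ almost surely.*
2. *If $\log T\ge Cn\log n$, the exact maximum of $|\Delta_n|$ on $[-T,T]^d$ tends to $1$ in probability.*
3. *If $\log T\ge Cn^2$, a polynomial-time selector attains a value tending to $1$ in probability.*

*Part 1 also holds when $X$ has a density and $Y$ is a label with finitely many values.*

*Proof.* For part 1, apply Theorem 2 to the three selectors $(\hat\alpha,\hat\beta)$, $(\hat\alpha,0)$ and $(0,\hat\beta)$. This gives the first claim, and with it $\limsup|\Delta_n(\hat\alpha,\hat\beta)|\le\kappa$.

For any fixed $(\alpha,\beta)$, the value of $\Delta_n$ at the nearest grid point tends to $\Delta(\alpha,\beta)$ almost surely, by Hoeffding's inequality and continuity. This gives the matching lower limit.

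For a label with index $I\in\{0,\dots,L-1\}$, use the vector $Z'=(X,\ I/L+U/n)$, where $U$ is independent and uniform on $[0,1)$. Its law is $(2\lceil\log n\rceil,o(1))$-smooth, and its digits reveal $I$ for large $n$.

Apply Theorem 2 to the selectors $(\hat\alpha,j)$ and $(0,j)$ for $0\le j<L$. The term $U/n$ changes the characters by $O(1/n)$. Every function of $I$ bounded by $1$ is a combination of the $L$ characters $\chi(jI/L)$ with coefficients bounded by $1$. The claim follows.

For parts 2 and 3, let $W=X^{(1)}-Y^{(1)}$ be the difference of the first coordinates. Run Algorithm 1 on $W_1,\dots,W_n$ with $k=\lceil\log n\rceil$, taking $B=n$ for part 2 and $B=2$ for part 3. Its output $\hat t$ is in range and has $|\hat t|\ge n$. Put $\hat\alpha=(\hat t,0,\dots,0)$ and $\hat\beta=(-\hat t,0,\dots,0)$. Then $\phi_n(\hat\alpha,\hat\beta)\to1$.

The conditional law of $X^{(1)}$ given $W$ almost surely has a density. By the Riemann–Lebesgue lemma,
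$$\psi_n(W):=\sup_{|t|\ge n}\big|\mathbb E[\chi(tX^{(1)})\mid W]\big|\to0\quad\text{almost surely}.$$
Given all the $W_j$, the frequency $\hat t$ is fixed and the $X_j$ are independent. Therefore
$$\mathbb E|\phi_n(\hat\alpha,0)|\le n^{-1/2}+\mathbb E\,\psi_n(W)\to0,$$
and $\Delta_n(\hat\alpha,\hat\beta)\to1$ in probability. ∎

### 3.5 Comparison to the related approaches

**Finding a true frequency.** LWE and its continuous version are known to make planted Fourier peaks hard to find from random samples (Galbraith et al., 2016; Bruna et al., 2021; Song et al., 2021). Those results construct special distributions whose signal is hidden. Theorem 2 covers every fixed density and concerns peaks created by sampling noise.

**Diophantine approximation.** Lagarias (1985) proved worst-case hardness of simultaneous approximation. Average-case reductions for short vectors (Ajtai, 1996; Gama et al., 2016) concern vectors that here would align nearly all phases. A small ECF error does not provide such a vector, since its residual can have length of order $\sqrt n$. The scale $n^2$ also appears in the subset-sum algorithm of Lagarias and Odlyzko (1985). Vafa and Vaikuntanathan (2025) derive hardness of other unplanted problems, including number partitioning, from worst-case lattice assumptions.

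**Lossiness and generalization.** Replacing a uniform matrix by an indistinguishable one with a small image is the lossy technique of Peikert and Waters (2008) and Goldwasser et al. (2010). Reading long numbers as vectors of digits appears in Lyubashevsky et al. (2010) and Brakerski et al. (2013). The ghost sample is due to Vapnik and Chervonenkis (1971). Generalization against computationally bounded analysts is studied by Nissim et al. (2018). Our proof joins these ideas through identity (3). Short secrets are what give the sharp exponent: they make the covering cost of $w$ of order $\lambda\log n$, rather than $\lambda\ell$.

## 4 Conclusion

**Results.** For absolutely continuous laws and under LH($0$), efficient algorithms cannot overfit the ECF until $\log T$ reaches $n^{2-o(1)}$. The statistical limit is of order $n$. For $\log T=n^a$ with $1<a<2$, the exact empirical KacIM of independent data tends to $1$, while every efficient maximizer reports a value tending to $0$. Unconditionally, the critical exponent for quantum circuits is $1+\theta_*$.

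**Limitations.** The value $2$ rests on an unproved lattice hypothesis. Theorem 4 shows that this is unavoidable for quantum circuits, but we have no such equivalence for classical ones. The threshold concerns data known to very high precision, and is not a recommendation for choosing $T$ in practice. We do not claim that the error rate in Theorem 2 is optimal. The results exclude false peaks, but do not guarantee that a true peak is found in growing dimension. Noise-free dependence between continuous variables has a singular joint law and is not covered.

**Potential applications and future work.** It remains to determine the exact error rate below the threshold and to classify singular laws by their critical exponent. The argument may also apply to other models whose capacity comes from numerical precision, such as networks with periodic activations.

## References

- Ajtai, M. (1996). Generating hard instances of lattice problems. *STOC*.
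- Applebaum, B., Cash, D., Peikert, C., Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*.
- Banaszczyk, W. (1993). New bounds in some transference theorems in the geometry of numbers. *Math. Ann.* 296.
- Brakerski, Z., Langlois, A., Peikert, C., Regev, O., Stehlé, D. (2013). Classical hardness of learning with errors. *STOC*.
- Bruna, J., Regev, O., Song, M. J., Tang, Y. (2021). Continuous LWE. *STOC*.
- Csörgő, S., Totik, V. (1983). On how long interval is the empirical characteristic function uniformly consistent? *Acta Sci. Math. (Szeged)* 45.
- Daniušis, P., Juneja, S., Kuzma, L., Marcinkevičius, V. (2022). Measuring statistical dependencies via maximum norm and characteristic functions. arXiv:2208.07934.
- Feuerverger, A. (1993). A consistent test for bivariate dependence. *Int. Stat. Rev.* 61.
- Galbraith, S. D., Laity, J., Shani, B. (2016). Finding significant Fourier coefficients: clarifications, simplifications, applications and limitations. arXiv:1607.01842.
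- Gama, N., Izabachène, M., Nguyen, P. Q., Xie, X. (2016). Structural lattice reduction. *EUROCRYPT*.
- Goldwasser, S., Kalai, Y., Peikert, C., Vaikuntanathan, V. (2010). Robustness of the learning with errors assumption. *ICS*.
- Lagarias, J. C. (1985). The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.* 14.
- Lagarias, J. C., Odlyzko, A. M. (1985). Solving low-density subset sum problems. *J. ACM* 32.
- Lenstra, A. K., Lenstra, H. W., Lovász, L. (1982). Factoring polynomials with rational coefficients. *Math. Ann.* 261.
- Lyubashevsky, V., Palacio, A., Segev, G. (2010). Public-key cryptographic primitives provably as secure as subset sum. *TCC*.
- Micciancio, D., Voulgaris, P. (2010). A deterministic single exponential time algorithm for most lattice problems based on Voronoi cell computations. *STOC*.
- Micciancio, D., Walter, M. (2016). Practical, predictable lattice basis reduction. *EUROCRYPT*.
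- Nissim, K., Smith, A., Steinke, T., Stemmer, U., Ullman, J. (2018). The limits of post-selection generalization. *NeurIPS*.
- Peikert, C., Regev, O., Stephens-Davidowitz, N. (2017). Pseudorandomness of Ring-LWE for any ring and modulus. *STOC*.
- Peikert, C., Waters, B. (2008). Lossy trapdoor functions and their applications. *STOC*.
- Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.
- Schnorr, C. P. (1987). A hierarchy of polynomial time lattice basis reduction algorithms. *Theoret. Comput. Sci.* 53.
- Song, M. J., Zadik, I., Bruna, J. (2021). On the cryptographic hardness of learning single periodic neurons. *NeurIPS*.
- Székely, G. J., Rizzo, M. L., Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35.
- Trevisan, L., Tulsiani, M., Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. *CCC*.
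- Vafa, N., Vaikuntanathan, V. (2025). Symmetric perceptrons, number partitioning and lattices. *STOC*.
- Vapnik, V. N., Chervonenkis, A. Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* 16.
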